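# The Rényi uncertainty constant of high-dimensional elliptical states, and symmetry breaking below the index one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the product of the Rényi entropy powers, of indices $0<\alpha,\beta<1$, of a wavefunction on $\mathbb R^d$ and of its Fourier transform. Zozor, Portesi and Vignat bounded this product from below and left open the sharp constant and the minimizing states. We show that its infimum over elliptical states converges, as $d\to\infty$, to an explicit constant $R(\alpha,\beta)$. To our knowledge this limit was known only at $(\frac12,\frac12)$. When the smaller index is below $\frac12$, we construct non-elliptical states that do strictly better: in all large dimensions, their entropy sum is lower than that of every elliptical state by an amount proportional to $d$. The value $\frac12$ is the exact threshold for a related inequality involving the overlap with a Gaussian. The optimal constant over all states is not determined.

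*Keywords:* entropic uncertainty relation, Rényi entropy, non-conjugated indices, symmetry breaking

## 1. Introduction

An uncertainty relation raises two questions: what is its best constant, and which states come closest to it? For the Rényi entropies of position and momentum with conjugated indices, both are answered by Gaussians [2–5]. Zozor, Portesi and Vignat [1] found all pairs of indices for which a relation exists, and asked both questions for the non-conjugated pairs. The optimal and nearly optimal states in this literature are elliptical, that is, radial up to the symmetries of the problem. Examples are Gaussians, the Student states of [5] and the radial functions of [7]. We determine what elliptical states achieve in high dimension when both indices lie in $(0,1)$. We then show that, if moreover one index is below $\frac12$, other states do better.

Section 2 fixes the notation and recalls the known bounds. Section 3 states and discusses the results, and Section 4 lists what remains open. The proofs are in the appendices.

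## 2. Earlier bounds on the product of entropy powers

We write $\widehat\Psi(y)=(2\pi)^{-d/2}\int\Psi(x)e^{-ix\cdot y}dx$. A state is a unit vector of $L^2(\mathbb R^d)$. Its Rényi entropy and entropy power are
$$H_\lambda(\Psi)=\frac{2\lambda}{1-\lambda}\ln\|\Psi\|_{2\lambda},\qquad N_\lambda(\Psi)=e^{H_\lambda(\Psi)/d}.$$
Throughout, $0<\alpha,\beta<1$ and
$$p=2\alpha,\quad q=2\beta,\quad a=\frac1p-\frac12,\quad b=\frac1q-\frac12,\quad \kappa=\frac{ab}{a+b}.$$
For $\Psi\ne0$, let $\mathcal U(\Psi)$ be the product $N_\alpha(\Psi)N_\beta(\widehat\Psi)$ computed after normalization. Thus
$$d\ln\mathcal U(\Psi)=\frac1a\ln\|\Psi\|_p+\frac1b\ln\|\widehat\Psi\|_q-\frac1\kappa\ln\|\Psi\|_2. \tag{1}$$

This quantity is invariant under translations, modulations and invertible real linear changes of variable. A state is *elliptical* if these operations take it to a radial, possibly complex-valued, function. It is *Gaussian* if they take it to a multiple of $e^{-|x|^2/2}$.

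Let $K_d$ and $K_d^{\rm ell}$ be the infima of $\mathcal U$ over all states and over elliptical states. Taking tensor products shows that $d\ln K_d$ is subadditive. Hence
$$K_\infty=\lim_{d\to\infty}K_d=\inf_dK_d$$
is the best constant valid in every dimension.

In our range of indices, the bound of [1] lies between $2\pi$ and $e\pi$. It equals $2\pi$ on the square $\mathcal S=[0,\frac12)^2$, where its authors expected it not to be sharp. Since $N_\lambda$ is nonincreasing in $\lambda$, the Shannon relation [2,3] improves it to $e\pi$; see also [6]. Gaussian states give an upper bound:
$$e\pi\le K_\infty\le\mathcal U_G:=\pi\,\alpha^{\frac1{2(\alpha-1)}}\beta^{\frac1{2(\beta-1)}}.$$

## 3. Uncertainty relations with both indices between zero and one

### 3.1. A result by Edwin

The closest earlier work concerns $\alpha=\beta=\frac12$. Edwin [7, Theorem 1.4] found the exponential rate of the best constant in $\|f\|_2^2\le C\|f\|_1\|\hat f\|_1$ for radial $f$. In our notation,
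$$\lim_{d\to\infty} K_d^{\rm ell}=\pi e^{4G/\pi}\approx3.21\pi,$$
where $G$ is Catalan's constant; for comparison, $\mathcal U_G=4\pi$. His proof adapts the Mellin transform method used in [8] for sign uncertainty. He asks whether non-radial functions have the same rate, and reports finding no better non-radial candidate.

### 3.2. Elliptical states

Define
$$\varphi(k)=\frac{1/a+1/b}{k(\coth ak+\coth bk)},\qquad R(\alpha,\beta)=e\pi\exp\int_0^\infty\big(1-\varphi(k)\big)e^{-k/2}\,\frac{dk}k. \tag{2}$$

**Result 1.** *For $0<\alpha,\beta<1$,*
$$\lim_{d\to\infty}K_d^{\rm ell}=R(\alpha,\beta),\qquad e\pi<R(\alpha,\beta)<\min\{\mathcal U_G,\ e\pi\,e^{4ab/3}\}.$$

The proof is in Appendix A. In particular, Gaussians are not minimizers in large dimension, and no dimension-free constant can exceed $R$.

The lower bound follows the method of [7,8], with an additional regularity argument when $p<1$ or $q<1$. The upper bound turns a holomorphic family of functions of one variable into states in high dimension. That step is a tensorized form of the classical comparison between complex and real interpolation [9, §4.7].

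### 3.3. Arbitrary states

Our main result is that $R$ is not the true constant once an index falls below $\frac12$.

**Result 2.** *Let $0<\alpha,\beta<1$ and $\min(\alpha,\beta)<\frac12$. Then $K_\infty<R(\alpha,\beta)$. More precisely, there is $\delta>0$ such that, for every sufficiently large $d$, some Schwartz state $\Psi_d$ satisfies*
$$H_\alpha(\Psi_d)+H_\beta(\widehat\Psi_d)\le H_\alpha(\Psi)+H_\beta(\widehat\Psi)-\delta d$$
*for every elliptical state $\Psi$ on $\mathbb R^d$.*

This covers every point of $\mathcal S$ with positive coordinates. For these indices and large $d$, neither a minimizer nor a minimizing sequence can be elliptical.

The proof, in Appendix B, rests on the following mechanism. The best radial states are superpositions of tensor powers of complex Gaussians, some of which are strongly chirped. When $p<1$, a chirp on an interval can be modified by a small amount in $L^p$ so that its spectrum concentrates on a set of small relative measure. Subtracting a multiple of the modified chirp lowers the $L^p$ quasi-norm, at almost no cost on the Fourier side.

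The modification combines a correction of Menshov type [10] with the Venetian blind construction of Nikodym sets [11]. The use of such sets to build Fourier counterexamples goes back to Fefferman [12].

### 3.4. States correlated with a Gaussian

**Result 3.** *Let $0<\alpha,\beta<1$. The inequality*
$$N_\alpha(\Psi)N_\beta(\widehat\Psi)\ge R(\alpha,\beta)\,|\langle\Psi,\Phi\rangle|^{1/(\kappa d)} \tag{3}$$
*holds for all $d$, all states $\Psi$ and all Gaussian states $\Phi$ if and only if $\alpha,\beta\ge\frac12$. In that case $R$ cannot be replaced by a larger number.*

The proof is in Appendix C. Thus, for $\frac12\le\alpha,\beta<1$, a state that beats $R$ by a fixed factor must have exponentially small overlap with every Gaussian.

## 4. Conclusions

For $0<\alpha,\beta<1$, the dimension-free bound of [1] can be raised at most to $R(\alpha,\beta)$, which is the exact high-dimensional constant for elliptical states. If an index is below $\frac12$, the constant for all states is strictly smaller than $R$.

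We have not computed that constant, and the construction gives no useful estimate of the gap. We also do not know whether $K_\infty=R$ on $[\frac12,1)^2$. In particular, Edwin's question is answered here only for states whose Gaussian overlap is not exponentially small.

## Appendix A. Proof of Result 1

The letters $c,C$ denote positive constants that may change from line to line. They depend on $\alpha,\beta$ and on data declared fixed, but never on $d$ or on the state. We write
$$w=\sigma+it,\qquad s=\tfrac12+w,\qquad\langle t\rangle=2+|t|,\qquad W=a+b.$$

### A.1. An identity on a strip

Let $\Sigma=\{-b\le\sigma\le a\}$, with boundary lines $L_+=\{\sigma=a\}$ and $L_-=\{\sigma=-b\}$. Let $\omega_w$ be harmonic measure at $w$, and put $\omega=\omega_0$. We use these standard facts [13, Ch. V, §4]:

- $\omega(L_+)=b/W$ and $\omega(L_-)=a/W$. On each line, the density of $\omega$ is comparable to $e^{-\pi|t|/W}$.
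- A harmonic function that is continuous on $\Sigma$ and has polynomial growth is the Poisson integral of its boundary values.
- If $Q$ is holomorphic near $\Sigma$ and $\ln|Q|$ is bounded above by a polynomial in $t$, then $\ln|Q(w)|\le\int\ln|Q|\,d\omega_w$. We call this *majorization*.

Put $\Lambda(w)=\frac12\operatorname{Re}[s\ln(2\pi s)]$ for $\sigma>-\frac12$, and $\Lambda^*(w)=\Lambda(|\sigma|+it)$.

**Lemma 1.** *For real $\tau$,*
$$\int\Lambda^*d\omega_{i\tau}-\Lambda(i\tau)\ge\kappa\ln R+c\ln(1+\tau^2),$$
*with equality at $\tau=0$.*

*Proof.* Comparing second derivatives, and values and first derivatives at $w=0$, gives
$$s\ln(2\pi s)=\tfrac12\ln\pi+w\ln(e\pi)+\int_0^\infty(e^{-kw}-1+kw)e^{-k/2}\frac{dk}{k^2}. \tag{A.1}$$
We have $\int|\sigma|\,d\omega_{i\tau}=2\kappa$. The harmonic extension of the boundary function $e^{-k|\sigma|}\cos kt$ is
$$\frac{e^{-ak}\sinh k(\sigma+b)+e^{-bk}\sinh k(a-\sigma)}{\sinh kW}\cos kt.$$
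At $i\tau$ it equals $(1-2\kappa k\varphi(k))\cos k\tau$. The left side of the lemma is therefore
$$\kappa\ln(e\pi)+\kappa\int_0^\infty(1-\varphi(k)\cos k\tau)e^{-k/2}\frac{dk}k.$$
At $\tau=0$ this is $\kappa\ln R$. From $1<x\coth x<1+x^2/3$ we get
$$(1+abk^2/3)^{-1}<\varphi(k)<1. \tag{A.2}$$
In particular $\varphi(k)\ge ce^{-k/2}$. The lemma follows from $\int_0^\infty e^{-k}(1-\cos k\tau)\,dk/k=\frac12\ln(1+\tau^2)$. ∎

By (A.2), $R$ is continuous and $e\pi<R<e\pi e^{4ab/3}$. By (A.1), $\Lambda(\sigma+it)<\Lambda(\sigma)$ for $t\neq0$. Hence
$$\kappa\ln R<\frac bW\Lambda(a)+\frac aW\Lambda(b)-\Lambda(0)=\kappa\ln\mathcal U_G.$$
It remains to identify the limit of $K_d^{\rm ell}$.

### A.2. The lower bound

By invariance, it suffices to consider radial states $\Psi(x)=\psi(|x|)$ with $\mathcal U(\Psi)\le R$. Let $d$ be large, and write $H=H_\alpha(\Psi)$ and $\tilde H=H_\beta(\widehat\Psi)$. Define $r_d$ by $|\mathbb S^{d-1}|r_d^d=1$, and set
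$$\phi(u)=e^{du/2}\psi(r_de^u),\qquad M(w)=\int_{\mathbb R}\phi(u)e^{dwu}du,\qquad I(\sigma)=\int_{\mathbb R}|\phi(u)|e^{d\sigma u}du.$$
Let $\tilde M,\tilde I$ be the same objects for $\widehat\Psi$. Polar coordinates give
$$\|\Psi\|_r=\|\phi\,e^{d(1/r-1/2)u}\|_{L^r(\mathbb R)},\qquad0<r\le\infty.$$

Put $a_0=\min(a,\frac12)$ and $b_0=\min(b,\frac12)$. By the Hölder and Hausdorff–Young inequalities, $\Psi\in L^r$ for $\frac1r=\frac12+a_0$ and for $\frac1r=\frac12-b_0$. Hölder's inequality on each half-line then gives $I(\sigma)<\infty$ for $-b_0<\sigma<a_0$. Likewise $\tilde I(-\sigma)<\infty$ there. In this strip we have the classical identity
$$\frac{M(w)}{M_0(w)}=\frac{\tilde M(-w)}{M_0(-w)},\qquad M_0(w)=\tfrac12|\mathbb S^{d-1}|^s\,2^{ds/2}\,\Gamma(ds/2). \tag{A.3}$$
To obtain it, multiply Parseval's formula
$$\int\Psi e^{-\lambda|x|^2/2}dx=\lambda^{-d/2}\int\widehat\Psi e^{-|x|^2/(2\lambda)}dx$$
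by $\lambda^{d(1-s)/2-1}$ and integrate over $\lambda>0$. Stirling's formula gives
$$\ln|M_0(w)|=d\Lambda(w)+O(\ln(d\langle t\rangle)), \tag{A.4}$$
uniformly for $\sigma$ in compact subsets of $(-\frac12,\infty)$.

**Lemma 2.** *For fixed $\sigma\in(0,a)$, $I(\sigma)\le d^Ce^{\sigma H}$. For fixed $\sigma\in(0,b)$, $\tilde I(\sigma)\le d^Ce^{\sigma\tilde H}$.*

*Proof.* By symmetry we prove only the first bound. A unitary dilation of $\Psi$ translates $\phi$ and multiplies both sides by the same factor. We may thus assume $H=0$, so that $\tilde H\le d\ln R$.

For $0<\sigma<a_0$, Hölder's inequality gives $I(\sigma)\le C$. Here we use $\|\Psi\|_2=1$ on $u<0$, and $\|\Psi\|_r\le1$ with $\frac1r=\frac12+a_0$ on $u>0$. This settles the case $p\ge1$. Applied to $\widehat\Psi$, with $y=b_0/2$, the same argument gives $\tilde I(y)\le Ce^{y\tilde H}\le e^{Cd}$.

Now let $p<1$. Call $\sigma\in(0,a)$ *good* if $I(\sigma)\le d^C$ uniformly over the states considered. Since $\ln I$ is convex, the good values form an interval with endpoints $0$ and some $\sigma_*\le a$. Fix $0<\sigma<\sigma_1<\sigma_*$.

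Since $\partial_\sigma\Lambda=\frac12\ln(2\pi e|s|)$, equations (A.3) and (A.4) give
$$\ln|M(-y+it)|\le Cd-cd\ln\langle t\rangle.$$
Apply majorization in the strip $-y\le\operatorname{Re}w\le\sigma_1$. There $M$ is bounded, and $|M|\le d^C$ on the right edge. The part of the left edge at heights in $[t-1,t+1]$ has harmonic measure at least $c$ from $\sigma+it$. Hence also
$$\ln|M(\sigma+it)|\le Cd-cd\ln\langle t\rangle.$$
Together with $|M(\sigma+it)|\le I(\sigma)\le d^C$, this gives $\int|M(\sigma+it)|\,dt\le d^C$. By Fourier inversion, $\|\phi e^{d\sigma u}\|_\infty\le d^C$. Therefore
$$I\big((1-p)\sigma+pa\big)\le\|\phi e^{d\sigma u}\|_\infty^{1-p}\,\|\phi e^{dau}\|_p^p\le d^C.$$
Letting $\sigma\uparrow\sigma_*$ gives $\sigma_*\ge(1-p)\sigma_*+pa$, so $\sigma_*=a$. ∎

Fix $0<a'<a$ and $0<b'<b$, and let $\kappa',R'$ be the corresponding constants. By Lemma 2, the two sides of (A.3) define a single function $Q$, holomorphic near the strip $-b'\le\sigma\le a'$. By (A.4), majorization applies to $Q$, and
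$$\ln|Q(w)|\le-d\Lambda^*(w)+C\ln(d\langle t\rangle)+\begin{cases}a'H,&\sigma=a',\\ b'\tilde H,&\sigma=-b'.\end{cases}$$
Since $M=M_0Q$ and $H+\tilde H=d\ln\mathcal U(\Psi)$, Lemma 1 for this narrower strip yields
$$\ln|M(i\tau)|\le d\kappa'\ln\frac{\mathcal U(\Psi)}{R'}-cd\ln(1+\tau^2)+C\ln(d\langle\tau\rangle).$$
By Plancherel's theorem,
$$1=\frac d{2\pi}\int|M(i\tau)|^2d\tau\le d^C\big(\mathcal U(\Psi)/R'\big)^{2d\kappa'}.$$
Letting $d\to\infty$, and then $(a',b')\to(a,b)$, proves $\liminf K_d^{\rm ell}\ge R$.

### A.3. From one-dimensional families to states

Call $(f_w)_{w\in\Sigma}$ *admissible* if:

- $w\mapsto f_w$ is continuous from $\Sigma$ to the Schwartz space on $\mathbb R$, and holomorphic in the interior;
- each Schwartz seminorm of $f_w$, and also $1/\|f_w\|_2$, grows at most polynomially in $t$.

Define
$$\mathcal J(f)=\int_{L_+}\ln\|f_w\|_p\,d\omega+\int_{L_-}\ln\|\hat f_w\|_q\,d\omega-\ln\|f_0\|_2.$$
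For a state $\Phi$, let $\mathcal U(\Psi|\Phi)$ be defined by (1) with $\|\Psi\|_2$ replaced by $|\langle\Psi,\Phi\rangle|$. Then $\mathcal U(\Psi)\le\mathcal U(\Psi|\Phi)$.

**Lemma 3.** *Let $f$ be admissible and $\Phi_d=(f_0/\|f_0\|_2)^{\otimes d}$. There are Schwartz states $\Psi_d$ with*
$$\limsup_{d\to\infty}\ln\mathcal U(\Psi_d|\Phi_d)\le\mathcal J(f)/\kappa.$$
*If every $f_w$ has the form $e^{-A(w)x^2/2}$, these states are radial.*

*Proof.* Cut $L_\pm$ into segments of a fixed length $\rho\le1$. For a segment $Z\subset L_+$, put
$$m_Z(x)=\sup_{w\in Z}|f_w(x)|,\qquad\ell=\ln\|m_Z\|_p\ \text{ on }Z.$$
On $L_-$ use $\hat f_w$ and $q$ instead. Admissibility and the inequality $\|f\|_2^2\le\|f\|_\infty^{2-p}\|f\|_p^p$, with its analogue for $\hat f$, give $|\ell|\le C\ln\langle t\rangle$ uniformly in $\rho$. By dominated convergence, first in $x$ and then in $w$,
$$\mathcal J_\rho:=\int\ell\,d\omega-\ln\|f_0\|_2\longrightarrow\mathcal J(f)\qquad(\rho\to0).$$

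Let $v$ be holomorphic inside $\Sigma$, with real part the Poisson integral of $\ell$. Then $|\operatorname{Re}v|\le C\ln\langle t\rangle$. For real $\lambda$, define
$$F_w=e^{w^2-d\,v(w)}f_w^{\otimes d},\qquad\Xi_\lambda=\frac1{2\pi}\int_{\mathbb R}F_{\sigma+it}\,e^{\lambda(\sigma+it)}dt.$$
The integral converges in the Schwartz space. By Cauchy's theorem it does not depend on $\sigma\in(-b,a)$. It is radial when the $f_w$ have the stated Gaussian form.

Letting $\sigma\uparrow a$ gives the pointwise bound
$$|\Xi_\lambda|\le e^{a\lambda}\sum_{Z\subset L_+}\Big(\int_Z|e^{w^2}|\,dt\Big)\Big(\frac{m_Z}{\|m_Z\|_p}\Big)^{\otimes d}.$$
Each tensor power has unit $L^p$ quasi-norm, and the coefficients are summable to every positive power. Using also $\sigma\downarrow-b$ for the Fourier transform, we get
$$\|\Xi_\lambda\|_p\le Ce^{a\lambda},\qquad\|\widehat\Xi_\lambda\|_q\le Ce^{-b\lambda}, \tag{A.5}$$
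with $C$ independent of $d$ and $\lambda$.

Put $\theta(\lambda)=\langle\Xi_\lambda,\Phi_d\rangle$. We have $|\langle F_w,\Phi_d\rangle|\le e^{-t^2+Cd(1+|t|)}$. Taking $\sigma=a/2$ and $\sigma=-b/2$ therefore gives $|\theta(\lambda)|\le e^{Cd^2-c|\lambda|}$. Fourier inversion gives
$$\Big|\int\theta(\lambda)\,d\lambda\Big|=|\langle F_0,\Phi_d\rangle|=e^{-d\mathcal J_\rho}.$$
For a large enough $C$, the range $|\lambda|>Cd^2$ contributes less than half of this. So some $\lambda$ satisfies $|\theta(\lambda)|\ge cd^{-2}e^{-d\mathcal J_\rho}$.

Inserting this and (A.5) into (1), the terms in $\lambda$ cancel, and
$$\ln\mathcal U(\Xi_\lambda|\Phi_d)\le\mathcal J_\rho/\kappa+O(d^{-1}\ln d).$$
Normalize $\Xi_\lambda$, and let $\rho\to0$ slowly as $d\to\infty$. ∎

### A.4. The optimal Gaussian family

Let $h$ be real on $[-b,a]$, with derivative
$$h'(w)=\int_0^\infty\frac{e^{-k/p}\sinh k(w+b)+e^{-k/q}\sinh k(a-w)}{\sinh kW}\,dk.$$
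It is holomorphic near $\Sigma$ and is determined up to a real constant. Put
$$A=e^h,\qquad g_w(x)=e^{-A(w)x^2/2}.$$

**Lemma 4.** *On $\Sigma$,*
$$|h'(w)|\le C/\langle t\rangle,\qquad\operatorname{Re}A(w)\ge c|A(w)|/\langle t\rangle. \tag{A.6}$$
*Moreover, $\arg A=\arctan(pt)$ on $L_+$ and $\arg A=\arctan(qt)$ on $L_-$. The family $g$ is admissible, and $\mathcal J(g)=\kappa\ln R$.*

*Proof.* Expanding the hyperbolic sines writes the integrand as $m_1(k)\cos kt+i\,m_2(k)\sin kt$. The functions $m_1,m_2$ are smooth on $[0,\infty)$. They and their derivatives decay exponentially, uniformly in $\sigma\in[-b,a]$. One integration by parts gives the bound on $h'$.

On $L_+$,
$$\partial_t\operatorname{Im}h=\operatorname{Re}h'=\int_0^\infty e^{-k/p}\cos kt\,dk=\frac p{1+p^2t^2},$$
so $\operatorname{Im}h=\arctan(pt)$. The line $L_-$ is treated in the same way.

The function $\operatorname{Im}h$ is the Poisson integral of these values. Since the cosine is concave on $[-\frac\pi2,\frac\pi2]$,
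$$\cos\operatorname{Im}h(w)\ge\int\cos\operatorname{Im}h\,d\omega_w\ge c/\langle t\rangle.$$
For the last step, the boundary points within height $W$ of $w$ have harmonic measure bounded below. This proves (A.6). Hence $|A|$ and $1/\operatorname{Re}A$ grow at most polynomially, and $g$ is admissible.

On $L_+$ we have $s=\frac1p+it$, so $A/s$ is positive and equals $p\operatorname{Re}A$. Thus
$$\ln\|g_w\|_p=\frac1{2p}\ln\frac{2\pi s}A=\Lambda^*(w)-\tfrac12\operatorname{Re}(sh).$$
On $L_-$ we have $1-s=\frac1q-it$, so $1/(A(1-s))$ is positive and equals $q\operatorname{Re}(1/A)$. Since $\hat g_w(y)=A^{-1/2}e^{-y^2/(2A)}$,
$$\ln\|\hat g_w\|_q=-\tfrac12\operatorname{Re}h+\frac1{2q}\ln\big(2\pi A(1-s)\big)=\Lambda^*(w)-\tfrac12\operatorname{Re}(sh).$$
Finally, $\ln\|g_0\|_2=\Lambda(0)-\frac14h(0)$. The harmonic function $\operatorname{Re}(sh)$ therefore cancels from $\mathcal J(g)$, and Lemma 1 gives $\mathcal J(g)=\kappa\ln R$. ∎

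Lemmas 3 and 4 give $\limsup K_d^{\rm ell}\le R$, which completes the proof of Result 1.

## Appendix B. Proof of Result 2

Exchanging $\Psi$ and $\widehat\Psi$ if necessary, assume $p<1$. By Lemma 3 and Result 1, it is enough to find an admissible family $f$ with $\mathcal J(f)<\mathcal J(g)$.

### B.1. Compressing the spectrum of a chirp

**Lemma 5.** *For every integer $m\ge1$ and every $\gamma>0$, there are a step function $\nu:[0,1)\to[1,3]$ and a bounded open set $E$ with $|E|\le\gamma$, such that the numbers*
$$j\nu(x)-x,\qquad x\in[0,1),\quad j\in\mathbb Z,\quad0<|j|\le m,$$
*all lie in a compact subset of $E$.*

*Proof.* List these integers as $j_1,\dots,j_{2m}$. Start with $\nu_0\equiv2$ and $\delta_1=\frac12$.

Given a piecewise affine $\nu_{n-1}$, subdivide $[0,1)$ into finitely many short intervals. Choose $\nu_n$ affine of slope $1/j_n$ on each of them, with $|\nu_n-\nu_{n-1}|\le\delta_n$; continuity is not required. Then $j_n\nu_n(x)-x$ takes its values in a finite set $Y_n$. Choose $\delta_{n+1}\le\delta_n/2$ so small that the open $3m\delta_{n+1}$-neighbourhood $E_n$ of $Y_n$ has measure at most $\gamma/(2m)$.

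Finally, take a step function $\nu$ within $\delta_{2m+1}$ of $\nu_{2m}$. Then $|\nu-\nu_n|\le2\delta_{n+1}$ for every $n$. So $|\nu-2|\le1$, and $j_n\nu(x)-x$ stays within $2m\delta_{n+1}$ of $Y_n$. Take $E=\bigcup_nE_n$. ∎

**Lemma 6.** *Let $0<p<1$ and $0<q<2$, and fix an integer $n>1/q$. For every $\varepsilon>0$ and all sufficiently large $T$, there is $\Theta\in C_c^\infty(0,1)$ such that*
$$\|\Theta-\mathbf 1_{[0,1]}\|_p\le\varepsilon,\qquad\big\|\big(u\,e^{-iTx^2/2}\,\Theta\big)^\wedge\big\|_q\le\varepsilon T^b\|u\|_{C^n[0,1]}$$
*for every smooth function $u$.*

*Proof.* The Fejér kernel
$$S_m(\vartheta)=\sum_{|j|\le m}\Big(1-\frac{|j|}{m+1}\Big)e^{ij\vartheta}$$
is nonnegative, has mean one, and tends to zero almost everywhere. Since $p<1$, the functions $S_m^p$ are uniformly integrable, so their means tend to zero. Fix $m\ge1$ for which this mean is less than $\varepsilon^p/2$.

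Apply Lemma 5 with $\gamma$ so small that $m\gamma^b\le2^{-1/q}\varepsilon$. Write $\nu=k_l$ on the intervals $J_l$ of its partition. Choose $\chi_l\in C_c^\infty(\operatorname{int}J_l)$ with $0\le\chi_l\le1$ and $\|\sum_l\chi_l-\mathbf 1_{[0,1]}\|_p^p\le\varepsilon^p/2$. Set
$$\Theta(x)=\sum_l\chi_l(x)\big(1-S_m(Tk_lx)\big).$$
As $T\to\infty$, the sum $\sum_l\int_{J_l}S_m(Tk_lx)^pdx$ tends to the mean of $S_m^p$. This gives the first inequality for large $T$.

Let $\psi=ue^{-iTx^2/2}\Theta$. Since $|\Theta|\le m$, Hölder's inequality and Plancherel's theorem give
$$\|\hat\psi\|_{L^q(TE)}\le(T\gamma)^bm\|u\|_{C^0[0,1]}\le2^{-1/q}\varepsilon T^b\|u\|_{C^n[0,1]}.$$
The polynomial $1-S_m$ has no constant term. Thus $\hat\psi(T\xi)$ is a fixed finite linear combination of the integrals
$$\int u(x)\chi_l(x)\,e^{iT(-x^2/2+jk_lx-\xi x)}dx,\qquad0<|j|\le m.$$
The derivative of the phase is $jk_l-x-\xi$. For $\xi\notin E$, Lemma 5 bounds its modulus below by $c_\varepsilon(1+|\xi|)$. Integrating by parts $n$ times gives
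$$|\hat\psi(T\xi)|\le C_\varepsilon\|u\|_{C^n[0,1]}\,T^{-n}(1+|\xi|)^{-n}.$$
The $L^q$ quasi-norm outside $TE$ is therefore at most $C_\varepsilon T^{1/q-n}\|u\|_{C^n[0,1]}$. For large $T$ this is also at most $2^{-1/q}\varepsilon T^b\|u\|_{C^n[0,1]}$. Adding the $q$-th powers of the two bounds finishes the proof. ∎

### B.2. Improving the Gaussian family

Below, $c$ and $C$ are independent of $\varepsilon\in(0,1)$ and $T\ge2$. Put $w_T=a+iT$ and $\tau=t-T$. Choose the real constant in $h$ so that $|A(w_T)|=T$, and write $A=iT+D$. We claim that on $\Sigma$,
$$|A|\ge cT\langle\tau\rangle^{-C},\qquad|D|\le C\langle\tau\rangle^C,\qquad\operatorname{Re}D=\operatorname{Re}A\ge c\langle\tau\rangle^{-C}. \tag{B.1}$$

Indeed, (A.6) gives $|h(w)-h(w_T)|\le C\ln\langle\tau\rangle$. This proves the first bound. The third follows from the first and (A.6), because $\langle t\rangle\le T\langle\tau\rangle$.

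For the second bound, suppose first that $|\tau|\le T/2$. Then $|h(w)-h(w_T)|\le C\langle\tau\rangle/T$. Also $|A(w_T)-iT|\le T(\frac\pi2-\arctan pT)\le1/p$. Hence $|D|\le C\langle\tau\rangle$. If $|\tau|>T/2$, use instead $|D|\le T+|A|\le CT\langle\tau\rangle^C$ and $T<2|\tau|$.

Take $T$ large and $\Theta$ as in Lemma 6, and define
$$f_w=g_w\big(1-\eta(w)\Theta\big),\qquad\eta(w)=\frac{w(2a-w)}{2(a^2+T^2)}\,e^{(w-w_T)^2}.$$
On $\Sigma$ we have $|\eta|\le C\langle\tau\rangle^2e^{-\tau^2}$. The family $f$ is admissible; the lower bound on $\|f_w\|_2$ holds because $f_w=g_w$ on $x<0$. Also $f_0=g_0$, since $\eta(0)=0$.

*The line $L_+$.* Here
$$\eta=\frac{a^2+t^2}{2(a^2+T^2)}e^{-\tau^2}.$$
This lies in $[0,1]$, because $(1+|\tau|/T)^2e^{-\tau^2}\le e^{1/T^2}\le2$. It is at least $1/(8e)$ for $|\tau|\le1$. Since $p<1$ and $|g_w|\le1$,
$$\|f_w\|_p^p\le\|g_w\|_p^p-\big(1-(1-\eta)^p\big)\int_0^1|g_w|^pdx+\eta^p\varepsilon^p.$$
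By (B.1), $\|g_w\|_p^p\ge c\langle\tau\rangle^{-C}$ for all $\tau$, and $\int_0^1|g_w|^p\ge c\|g_w\|_p^p$ for $|\tau|\le1$. Using $\ln(1+x)\le x$, we obtain
$$\ln\frac{\|f_w\|_p}{\|g_w\|_p}\le-c\,\mathbf 1_{\{|\tau|\le1\}}+C\varepsilon^pe^{-c\tau^2}. \tag{B.2}$$

*The line $L_-$.* By (B.1),
$$\|\hat g_w\|_q=|A|^b\Big(\frac{2\pi}{q\operatorname{Re}D}\Big)^{1/(2q)}\ge cT^b\langle\tau\rangle^{-C}.$$
Apply Lemma 6 with $u=e^{-Dx^2/2}$, whose $C^n[0,1]$ norm is at most $C\langle\tau\rangle^C$. This gives
$$\|\widehat{g_w\Theta}\|_q\le C\varepsilon\langle\tau\rangle^C\|\hat g_w\|_q.$$
Let $r=\min(q,1)$. The triangle inequality for $\|\cdot\|_q^r$ yields
$$\ln\frac{\|\hat f_w\|_q}{\|\hat g_w\|_q}\le C\varepsilon^re^{-c\tau^2}. \tag{B.3}$$

*Integration.* On both lines, the density of $\omega$ at height $T+\tau$ is at most $Ce^{-\pi T/W}e^{\pi|\tau|/W}$. For $|\tau|\le1$ it is at least $ce^{-\pi T/W}$. Integrating (B.2) and (B.3) gives
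$$\mathcal J(f)-\mathcal J(g)\le e^{-\pi T/W}\big(-c+C\varepsilon^p+C\varepsilon^r\big).$$
Choose $\varepsilon$ so small that the right side is negative, and then any $T$ allowed by Lemma 6. Then $\mathcal J(f)<\kappa\ln R$, and Result 2 follows. ∎

## Appendix C. Proof of Result 3

For states $\Psi$ and $\Phi$, inequality (3) says that $\mathcal U(\Psi|\Phi)\ge R$.

Suppose $\alpha,\beta\ge\frac12$. By invariance, take $\Phi$ radial. We may assume $\mathcal U(\Psi|\Phi)<\infty$. Let $\Xi_n$ be the average of $\Psi^{\otimes n}$ over the orthogonal group of $\mathbb R^{nd}$. Since $p,q\ge1$, Minkowski's inequality gives
$$\|\Xi_n\|_p\le\|\Psi\|_p^n,\qquad\|\widehat\Xi_n\|_q\le\|\widehat\Psi\|_q^n.$$
The state $\Phi^{\otimes n}$ is radial, so
$$\|\Xi_n\|_2\ge|\langle\Xi_n,\Phi^{\otimes n}\rangle|=|\langle\Psi,\Phi\rangle|^n.$$
Hence $\mathcal U(\Psi|\Phi)\ge\mathcal U(\Xi_n)\ge K_{nd}^{\rm ell}$. Letting $n\to\infty$ and using Result 1 proves (3). Lemmas 3 and 4 show that $R$ cannot be increased.

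If $\min(\alpha,\beta)<\frac12$, apply Lemma 3 to the family $f$ of Appendix B. Its value $f_0=g_0$ is a real Gaussian, and $\mathcal J(f)<\kappa\ln R$. Thus (3) fails in every sufficiently large dimension. ∎
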